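# ON THE UNIFORM CONVERGENCE OF CONDITIONAL QUANTILES ESTIMATED FROM FRACTILE GROUPS

Claude

*Autonomous unpublished manuscript*

*A proof by counting is given of Bhattacharya's theorem that the sample $p$-quantiles in $k$ fractile groups of size $n$ converge uniformly to the conditional $p$-quantile function. It uses Hoeffding's inequality and no auxiliary lemma. The assumptions are his: a continuous covariate with range $[0,1]$, continuous and strictly increasing conditional distributions, and a quantile function continuous in $x$ and, uniformly in $x$, at the level $p$. Convergence is almost sure if $n/\log k\to\infty$. His test theorems receive elementary proofs for $n/(\log k)^3\to\infty$. The convergence theorem extends to vector covariates under a further uniformity condition, which cannot simply be omitted.*

## 1. Introduction.

Suppose $nk$ independent observations on $(X,Y)$ are sorted by $X$ and cut into $k$ consecutive groups of $n$. Mahalanobis [6] and Parthasarathy and Bhattacharya [8] used such fractile groups to study the conditional mean of $Y$. Bhattacharya [1] took a sample quantile of $Y$ in each group. His main theorem says that, under the assumptions of section 2, the resulting step function converges uniformly to the conditional quantile function: in probability if $n\ge k^\gamma$ for some $\gamma>0$, and with probability one if $n\ge k$.

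His proof runs through four lemmas. They place each sample fractile of $X$ near its population value by means of an auxiliary sequence, bound the lengths of the group intervals, bound the gap between two random envelopes of neighboring quantile curves, and trap each estimate between these envelopes.

Later work known to me concerns other estimates or stronger assumptions. Mösching and Dümbgen [7] obtain uniform rates for isotonic quantile estimates under a Hölder condition. Schärer and Trutschnig [10] prove uniform consistency of a rank-binned estimate of the conditional distribution. They assume a jointly continuous copula kernel, use an iterated logarithm bound for the empirical copula, and cover only $\gamma>1$ in the present notation. I know of no published proof of Bhattacharya's theorem shorter than his own.

In this paper two observations replace the four lemmas.

* The fractiles need not be located. A group interval holds only $n$ observations, so it cannot contain a fixed cell that holds more.
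* Envelopes are not needed if each $Y_i$ is compared with the quantile curve at its own $X_i$.

What remains is to keep finitely many counts near their means, and one inequality with one constant does this for all of them.

The devices themselves are familiar. Conditioning on the $X$'s before applying Hoeffding's inequality is already in [1]. Turning a statement about a sample quantile into one about a count is classical [11, §2.3.2]. Controlling a random neighborhood by the counts in fixed sets is an idea I take from nearest neighbor regression; see Devroye [2] and Jiang [5]. What is offered here is the short proof that results from combining them.

Section 3 contains the whole proof of the main theorem. Sections 4 and 5, on the tests and on vector-valued $X$, are supplements and are not needed for it. Statements of [1] are cited from the 1962 report; I have not compared the journal version.

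## 2. Setting, assumptions and notation.

Let $F$ be the distribution function of $X$, and $G_x$ that of $Y$ given $X=x$. For $0<q<1$, let $\phi_q(x)$ solve $G_x(\phi_q(x))=q$. Fix $0<p<1$. The assumptions, numbered as in [1], are these.

**(i)** The range of $X$ is $[0,1]$.

**(ii)** $F$ is continuous, and strictly increasing on $[0,1]$.

**(iia)** Each $G_x$ is continuous, and strictly increasing where $0<G_x<1$.

**(iii)** $\phi_p$ is continuous on $[0,1]$.

**(iv)** $\sup_x|\phi_q(x)-\phi_p(x)|\to0$ as $q\to p$.

Thus every subinterval of $[0,1]$ of positive length has positive probability. This is how (i) and (ii) are used in [1], and it is needed, since the law of $(X,Y)$ does not determine $\phi_p$ off the support of $X$.

Let $(X_i,Y_i)$, $i=1,\dots,nk$, be independent observations. With probability one the $X_i$ are distinct. Let $\xi_r$ be the $(rn)$-th smallest of them, and put
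$$I_1=[0,\xi_1],\qquad I_r=(\xi_{r-1},\xi_r]\quad(1<r<k),\qquad I_k=(\xi_{k-1},1].$$
The $r$-th *group* consists of the $n$ observations with $X_i\in I_r$. Write $[a]$ for the integer part of $a$. For $x\in I_r$, the estimate $f_{nk}(x)$ is the $[np]$-th smallest $Y_i$ in the $r$-th group. Its error is
$$d_{nk}=\sup_{0\le x\le1}|f_{nk}(x)-\phi_p(x)|.$$
Limits are taken as $k\to\infty$, with $n$ depending on $k$.

We shall use the following inequality [4].

**Theorem (Hoeffding).** *If $S$ is the number of successes in $\nu$ independent trials, whose success probabilities may differ, then for $t>0$,*
$$P[S-ES\ge\nu t]\le e^{-2\nu t^2},\qquad P[S-ES\le-\nu t]\le e^{-2\nu t^2}.\tag{1}$$

## 3. Uniform convergence of $f_{nk}$.

**Theorem 1.** *Under (i)–(iv), for every $\eta>0$ there is an $\epsilon>0$ such that*
$$P[d_{nk}>2\eta]\le 3k\,e^{-2n\epsilon^2}\qquad\text{for all } n,k\ge1/\epsilon.\tag{2}$$
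*Hence $d_{nk}\to0$ in probability and with probability one whenever $n/\log k\to\infty$, and in particular whenever $n\ge k^\gamma$, $\gamma>0$.*

**Proof.** Write $\phi=\phi_p$. Cut $[0,1]$ into $M$ equal closed *cells*, with $M$ so large that $\phi$ varies by at most $\eta$ on any interval of length at most $2/M$. By (ii) and (iv), choose $\epsilon>0$ so small that every cell has probability at least $2\epsilon$, and $\phi_{p-2\epsilon}$, $\phi_{p+2\epsilon}$ are defined and everywhere within $\eta$ of $\phi$. Then $M\le1/(2\epsilon)\le k$, and for all $x$,
$$G_x(\phi(x)-\eta)\le p-2\epsilon,\qquad G_x(\phi(x)+\eta)\ge p+2\epsilon.\tag{3}$$
Consider the following $M+2k$ requirements.

* **(A)** Each cell contains more than $n$ of the $X_i$.
* **(B)** In each group, fewer than $[np]$ observations have $Y_i\le\phi(X_i)-\eta$.
* **(C)** In each group, at least $[np]$ observations have $Y_i\le\phi(X_i)+\eta$.

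*Together they imply $d_{nk}\le2\eta$.* Let $x\in I_r$. By (A), $I_r$ contains no cell, so its length is at most $2/M$. Thus $|\phi(X_i)-\phi(x)|\le\eta$ throughout the $r$-th group. By (B), fewer than $[np]$ of the group's $Y_i$ are $\le\phi(x)-2\eta$. By (C), at least $[np]$ are $\le\phi(x)+2\eta$. The $[np]$-th smallest therefore lies within $2\eta$ of $\phi(x)$.

*Each requirement fails with probability at most $e^{-2n\epsilon^2}$.* A count in (A) comes from $nk$ independent trials. For (B) and (C), condition on all the $X_i$. This fixes the groups and leaves the $Y_i$ independent with distribution functions $G_{X_i}$, so each count comes from $n$ independent trials governed by (3). Since $n,k\ge1/\epsilon$, we have:

| | trials | mean of the count | on failure, the count is |
|---|---|---|---|
| (A) | $nk$ | $\ge2\epsilon nk$ | $\le n\le\epsilon nk$ |
| (B) | $n$ | $\le n(p-2\epsilon)$ | $\ge[np]\ge n(p-\epsilon)$ |
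| (C) | $n$ | $\ge n(p+2\epsilon)$ | $<[np]\le np$ |

In every row, failure is a one-sided deviation of at least $\epsilon$ times the number of trials, so (1) gives the stated bound. Adding the $M+2k\le3k$ bounds proves (2).

If $n/\log k\to\infty$, the right side of (2) is eventually below $k^{-2}$, and the Borel–Cantelli lemma completes the proof. ∎

This contains both assertions of Theorem 1 of [1]. (The weaker growth condition can also be extracted from the inequalities there.) The samples for different $k$ may be related in any way. Simultaneous convergence at finitely many levels, each satisfying (iii) and (iv), follows by applying the theorem to each level.

## 4. Large sample tests for given quantile functions.

Let $0=p_0<p_1<\dots<p_m<p_{m+1}=1$ and $q_i=p_i-p_{i-1}$. Let $\mu_1<\dots<\mu_m$ be given Borel functions, and put $\mu_0=-\infty$, $\mu_{m+1}=\infty$. The hypothesis $H_0$ is that $\phi_{p_i}=\mu_i$ for $i=1,\dots,m$. Let $N_{ri}$ count the observations of group $r$ with $\mu_{i-1}(X)<Y\le\mu_i(X)$, and define
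$$T_r=\sum_{i=1}^{m+1}\frac{(N_{ri}-nq_i)^2}{nq_i},\qquad \tau=\max_{r\le k}T_r,$$
$$\lambda_k(\theta)=2\{\theta+\log k+(m/2-1)\log\log k\}.$$

This $\tau$ is the statistic in parts (b) of Theorems 2 and 3 of [1]. For $m=1$ it is the square of the statistic in parts (a). Those parts assume $n\ge(k\log k)^{1+1/m}$ and $n\ge k^\gamma$ respectively, and both conditions imply the one used below.

The proof in [1] rests on two theorems of Esseen. We use Stirling's formula instead, following the classical treatment of binomial tails [3, Ch. VII]. Tail approximations of this kind for Pearson's statistic are known; see Richter [9].

**Theorem 2.** *Assume (i), (ii), (iia) and $n/(\log k)^3\to\infty$. Under $H_0$, for every real $\theta$,*
$$P[\tau\le\lambda_k(\theta)]\to\exp\{-e^{-\theta}/\Gamma(m/2)\}.$$

**Proof.** Write $\lambda=\lambda_k(\theta)$. Given the $X$'s, the observations fall independently into the $m+1$ classes with probabilities $q_i$. So the $T_r$ are independent copies of Pearson's statistic $T$ for multinomial frequencies $n_1,\dots,n_{m+1}$ with total $n$. It suffices to show that $kP[T>\lambda]\to e^{-\theta}/\Gamma(m/2)$.

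Let $W$ be $\chi^2$ with $m$ degrees of freedom. By l'Hôpital's rule, $P[W>t]\sim(t/2)^{m/2-1}e^{-t/2}/\Gamma(m/2)$ as $t\to\infty$. Hence
$$kP[W>\lambda+o(1)]\to e^{-\theta}/\Gamma(m/2).\tag{4}$$

Put $z_i=(n_i-nq_i)/\sqrt n$, so that $z_{m+1}=-(z_1+\dots+z_m)$. Then $T=Q(z)=\sum_1^{m+1}z_i^2/q_i$ is a positive definite form in $z=(z_1,\dots,z_m)$, with determinant $1/\prod q_i$. Therefore
$$g(z)=(2\pi)^{-m/2}\Big(\prod q_i\Big)^{-1/2}e^{-Q(z)/2}$$
is a normal density, under which $Q$ is distributed as $W$.

Let $L=2(m+1)\log k/\min_i q_i$. If $T>L$, then some $z_i^2$ exceeds $2\log k$. So (1) gives $P[T>L]\le2(m+1)k^{-4}$. Also $P[W>L-1]=o(1/k)$, since $L\ge8\log k$.

At the points $z$ given by integers $n_i$ and satisfying $Q(z)\le L$, we have uniformly $n_i\sim nq_i$ and
$$n_i\log\frac{n_i}{nq_i}=\sqrt n\,z_i+\frac{z_i^2}{2q_i}+O(L^{3/2}n^{-1/2}).$$
The error tends to zero and the linear terms sum to zero. By Stirling's formula, the probability of such a point is, uniformly,
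$$(1+o(1))(2\pi n)^{-m/2}\Big(\prod q_i\Big)^{-1/2}e^{-\sum n_i\log(n_i/nq_i)}=(1+o(1))\,n^{-m/2}g(z).$$

The cubes $z+[0,n^{-1/2})^m$, taken over all integers $n_1,\dots,n_m$, tile $\mathbb R^m$. Since $\sqrt Q$ is a norm, $Q$ varies by at most $\delta=O(\sqrt{L/n})=o(1)$ on any cube meeting $\{Q\le L\}$. The probability of each point above is thus $1+o(1)$ times the integral of $g$ over its cube. Summing over the points with $\lambda<Q(z)\le L$ gives
$$(1+o(1))P[\lambda+\delta<W\le L-\delta]\le P[\lambda<T\le L]\le(1+o(1))P[W>\lambda-\delta].$$
Now (4) and the two tail bounds give the required limit. ∎

For $0<\alpha<1$, let $\theta_\alpha=-\log\{-\Gamma(m/2)\log(1-\alpha)\}$.

**Theorem 3.** *Assume (i), (ii), (iia) and $n/(\log k)^3\to\infty$. The test that rejects $H_0$ when $\tau>\lambda_k(\theta_\alpha)$ has limiting size $\alpha$. Its power tends to one if $P[\mu_i(X)\ne\phi_{p_i}(X)]>0$ for some $i$.*

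The last condition holds when $\mu_i$ and $\phi_{p_i}$ are continuous and not identical, which is the case treated in [1]. When it fails, $\tau$ has its null distribution. The proof uses cumulated residuals, as in Stute [12].

**Proof.** The size is given by Theorem 2. For the power, (iia) shows that $u(X)=G_X(\mu_i(X))-p_i$ is nonzero with positive probability. A finite signed measure is determined by its values on half-lines, so $b=E[u(X);X\le t]\ne0$ for some $t$. Let
$$S=\sum_{l:\,X_l\le t}\big(\mathbf 1\{Y_l\le\mu_i(X_l)\}-p_i\big).$$
By Chebyshev's inequality, $S/(nk)\to b$ in probability.

The observations with $X_l\le t$ make up some complete groups and part of at most one more. A complete group contributes $\sum_{a\le i}(N_{ra}-nq_a)$ to $S$, which is at most $\sqrt{n\tau}$ in absolute value by the Cauchy–Schwarz inequality. The partial group contributes at most $n$ in absolute value. Hence
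$$\sqrt{\tau/n}\ \ge\ \frac{|S|}{nk}-\frac1k\ \to\ |b|>0\quad\text{in probability},$$
whereas $\lambda_k(\theta_\alpha)/n\to0$. ∎

## 5. The estimate when $X$ is a vector.

Let $X=(X^1,\dots,X^h)$ take values in $[0,1]^h$, and take $nk^h$ observations. As in [1], split them into $k$ equal groups by $X^1$, split each of these into $k$ equal groups by $X^2$, and so on. Each split divides $[0,1]$ into intervals as in section 2. This yields $k^h$ boxes of $n$ observations each, from which $f_{nk}$ and $d_{nk}$ are defined as before. We replace (ii) by:

**(ii\*)** Each coordinate has a continuous distribution. For each interval $J\subset[0,1]$ of positive length there is a $c>0$ such that $P[X^a\in J\mid X^1,\dots,X^{a-1}]\ge c$ almost surely, for $a=1,\dots,h$.

**Theorem 4.** *Assume (ii\*), and (iia), (iii), (iv) on $[0,1]^h$. Then Theorem 1 holds with $3k^h$ in place of $3k$ in (2).*

**Proof.** Choose $M$ so that $\phi_p$ varies by at most $\eta$ on boxes with sides at most $2/M$. Choose $\epsilon$ so that (3) holds and $c=2\epsilon$ serves in (ii\*) for all $M$ cells. Replace (A) by the requirement that, whenever a group is split by a coordinate, each cell contains that coordinate for more than a fraction $1/k$ of the group. Then every box has sides at most $2/M$.

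The group being split is determined by the earlier coordinates. Conditioning on these, (1) bounds the probability of each failure by $e^{-2n\epsilon^2}$. Since $M\le k/2$, there are at most $M(1+k+\dots+k^{h-1})\le k^h$ such requirements. The $2k^h$ requirements (B) and (C) are handled as before. ∎

The closing section of [1] asserts the extension, without proof, assuming in place of (ii\*) only that the successive conditional distributions are continuous and strictly increasing. That is not enough, as the following example shows.

Let $h=2$ and let $X^1$ be uniform. Given $X^1=x>0$, let $X^2$ be uniform on $(\frac12,1]$ with probability $x^2/2$, and uniform on $[0,\frac12]$ otherwise. Given $X^1=0$, let $X^2$ be uniform on $[0,1]$. Let $Y$ be $X^2$ plus an independent standard normal variable, so that $\phi_{1/2}(x^1,x^2)=x^2$.

By Chebyshev's inequality, the first $X^1$-group lies in $\{X^1\le2/k\}$ with probability tending to one. The expected number of observations with $X^1\le2/k$ and $X^2>\frac12$ is $4n/(3k)$. By Markov's inequality, there are at most $n$ of them with probability tending to one. On these two events, the last $X^2$-interval of the first group contains $(\frac12,1]$. As $f_{nk}$ is constant on the corresponding box, $d_{nk}\ge\frac14$ for $p=\frac12$, however fast $n$ grows.
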